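\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\id}{\mathrm{id}}

\title{\large\bf Centile charts without rank invariance: sharp bounds on\\
disease progression from totally positive visit pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}\small
\noindent{\it Abstract:}
Centile charts built from natural history data have been proposed as external
controls for rare disease trials, on the hypothesis that an untreated patient
keeps the same percentile rank. We ask what can be concluded with neither this
hypothesis nor a Markov assumption, when the data reveal the joint law of the
score at each two consecutive ages of a grid and the trial spans several steps.
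The probability of starting above one score and ending at or below another is
at most the least expected number of downward crossings of a curve joining the
two. We prove that, if each consecutive pair is totally positive of order two,
a single disease process attains this bound at all pairs of scores. This is the
exact lower Fr\'echet bound for the two ends of such a chain, whatever its
length. Under the same condition, the crossing inequalities describe the whole
identified set for the baseline and final scores up to Kolmogorov distance
$Kd^{1/6}$. Here $K$ is an absolute constant, and $d$ is the largest probability
that two patients have positive scores and fail to keep a strict order over one
step. The description is exact if patients never strictly reverse their order
in one step. An absorbing state at zero is allowed and no smoothness is needed.
Applications include the exact worst-case retention under a minimum-score
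entry rule and, under ignorable sampling, an efficacy test valid in finite
samples.
\end{quotation}

\section{Introduction}\label{s:intro}

A trial in a rare disease often has no placebo arm. What would have happened to
its participants without treatment must then be inferred from a natural history
study, in which patients enter at different ages and are followed for a limited
time. Duchenne muscular dystrophy is a standard example. The motor score changes
with age and eventually reaches zero, where it stays. An external control for
such a disease has to relate a patient's score at enrollment to his score years
later.

Wang, Zhang and Wei (2024) addressed this with an age-dependent centile chart
that accounts for the mass at zero. They proposed to read a gain in percentile
rank as evidence of efficacy, and to enroll a patient when his centile curve
stays positive until the end of the trial. Both proposals rest on \emph{rank
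invariance}, the hypothesis that untreated patients stay on their centile
curves. A chart cannot support this hypothesis, since it describes one age at a
time. Repeated visits do show how often patients cross centiles, and those
authors named the use of within-patient information as a direction for further
work. The difficulty is that short follow-up does not show whether successive
crossings cancel or accumulate.

Existing approaches settle that question by a model. Conditional growth charts
(Wei and He, 2006) predict the next visit from earlier ones. Dawson and M\"uller
(2018) and Zhou and M\"uller (2023) link short fragments through ordinary or
stochastic differential equations. Without a model, we face a Fr\'echet problem
with overlapping marginals: the laws of $(Y_0,Y_1),\dots,(Y_{k-1},Y_k)$ are
given, and we want the possible laws of $(Y_0,Y_k)$. For $k=2$ it is solved by
conditioning on $Y_1$ (Dall'Aglio, 1959; Durante, Klement and Quesada-Molina,
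2008). Longer chains have been studied through reduction and duality bounds
(R\"uschendorf, 1991; Embrechts and Puccetti, 2010). For a finite score, the bound
on one probability is a maximum flow (Ford and Fulkerson, 1956), but its dual
ranges over arbitrary sets of scores at every age, and different probabilities
may call for different flows. We know of no earlier explicit solution for a
nonparametric class of chains of arbitrary length.

We give one for chains whose consecutive pairs are totally positive of order two
(TP2), a condition on observable laws. Theorem~\ref{t:sharp} shows that the
identified set has a least concordant element, given by a shortest-path formula.
Theorem~\ref{t:set} shows that every law between this element and rank
invariance is close to an attainable one, provided patients seldom tie or change
order in one step. The error does not depend on the number of steps. In that
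regime, counting centile crossings extracts essentially all the information that
consecutive visits hold about the baseline and final scores. The algebra behind
the formula is known: it is the min-plus form of the Demazure product of
permutations (Tiskin, 2015; Pflueger, 2022), extended to copulas by Defant
(2025). That product may delete crossings, which changes the observed laws. Our
contribution is to realize it with the observed laws held exactly fixed.

Section~\ref{s:model} introduces the model, the bound and its estimator.
Section~\ref{s:theory} states the main results, and Section~\ref{s:num} evaluates
them in two examples. Section~\ref{s:clin} treats efficacy and enrollment, and
Section~\ref{s:disc} discusses limitations. The proofs are in the Supplementary
Materials at the end of the paper.

\section{Methodology}\label{s:model}

\subsection{Statistical model for consecutive visits}

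Fix ages $t_0<\dots<t_k$, where the trial starts at $t_0$ and ends at $t_k$. Let
$Y_j\ge0$ be the untreated score at age $t_j$, with zero an absorbing state. The
reference population consists of the patients with $Y_0>0$. Write $F_j$ for the
distribution function of $Y_j$ and $S_j=P(Y_j>0)$. The centile chart is the
collection of quantile functions of $F_0,\dots,F_k$.

Let $P_j$ be the law of $(Y_{j-1},Y_j)$. A natural history study follows only
patients who have not yet reached zero, so it reveals
\[
G_j(x,y)=P(Y_{j-1}>x,\ Y_j\le y\mid Y_{j-1}>0),\qquad x,y\in[0,\infty].
\]
These functions determine $S_j=\prod_{i\le j}\{1-G_i(0,0)\}$. They also determine
$P_j$, whose remaining mass $1-S_{j-1}$ sits at $(0,0)$.

A law on $[0,\infty)^{k+1}$ is \emph{compatible} if its consecutive pairs have
laws $P_1,\dots,P_k$. Its \emph{end law} is the law of its first and last
coordinates. The \emph{identified set} $\cI$ consists of the end laws of all
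compatible laws. The Markov chain with these pairs gives one element of $\cI$,
but the pairs provide no reason to prefer it.

\subsection{The crossing bound}

For a bivariate law $H$, define its \emph{crossing function}
$D_H(a,b)=H\{(x,y):x>a,\ y\le b\}$. Among laws with the same marginals, a larger
crossing function means a smaller distribution function, that is, less
concordance. Put $D_j=D_{P_j}$, so that $D_j=S_{j-1}G_j$ on $[0,\infty]^2$.

Draw any curve $a=\gamma_0,\gamma_1,\dots,\gamma_k=b$ on the chart. A patient who
starts above it and ends on or below it must cross it downward at some step.
Hence $P(Y_0>a,Y_k\le b)\le\Lambda(a,b)$, where
\begin{equation}\label{e:Lambda}
\Lambda(a,b)=\inf\Big\{\sum_{j=1}^kD_j(\gamma_{j-1},\gamma_j):
\gamma_0=a,\ \gamma_k=b,\ \gamma_1,\dots,\gamma_{k-1}\in[0,\infty]\Big\}.
\end{equation}
The argument applies to every compatible law, so
\begin{equation}\label{e:B}
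\cI\subseteq\cB=\{H:\ H\text{ has marginals }F_0,F_k\text{ and }D_H\le\Lambda\}.
\end{equation}
In terms of the min-plus product $(D\otimes D')(a,b)=\inf_x\{D(a,x)+D'(x,b)\}$, we
have $\Lambda=D_1\otimes\dots\otimes D_k$. For a score with $M$ levels, all its
values can therefore be computed in $O(kM^3)$ operations.

\subsection{Estimation of $\Lambda$ from natural history data}

Suppose that $m_j$ patients have a positive score at $t_{j-1}$ and are seen again
at $t_j$, and let $\hat G_j$ be the empirical version of $G_j$. Substitution in
\eqref{e:Lambda} gives a point estimate with no tuning parameter. For an upper
confidence bound, fix $\alpha\in(0,1/2]$ and set
\[
e_j=2\Big\{\frac{2\log(2m_j+1)+\log(8k/\alpha)}{m_j}\Big\}^{1/2},\qquad
G_j^{\pm}=\big(\hat G_j^{1/2}\pm e_j\big)_+^2,
\]
where $z_+=\max(z,0)$. Let $S_j^+=\prod_{i\le j}\{1-G_i^-(0,0)\}$, and define
$\Lambda^+$ by \eqref{e:Lambda} with $S_{j-1}^+G_j^+$ in place of $D_j$.

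\section{Sharpness and finite-sample validity}\label{s:theory}

We use the following assumptions.

\paragraph{Assumption A (for the disease process):}
$S_0=1$ and $S_k>0$. For each $j$, $Y_{j-1}=0$ implies $Y_j=0$ almost surely.

\paragraph{Assumption B (for consecutive visits):}
Each $P_j$ is TP2. That is, for all intervals $I<I'$ and $J<J'$,
\[
P_j(I\times J')\,P_j(I'\times J)\le P_j(I\times J)\,P_j(I'\times J').
\]
Here $I<I'$ means that every point of $I$ is below every point of $I'$.

\paragraph{Assumption C (for sampling):}
For each $j$, given $m_j\ge1$, the $m_j$ observed pairs are independent draws
from the law of $(Y_{j-1},Y_j)$ given $Y_{j-1}>0$. Samples for different $j$ may
be dependent.

\bigskip
Assumption B says that a higher score at one visit makes the next score higher in
likelihood ratio order. It is enough to check it conditionally on $Y_{j-1}>0$,
because the atom at $(0,0)$ can only increase the right side. It holds for normal
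pairs with nonnegative correlation, and for birth--death processes and
one-dimensional diffusions (Karlin and McGregor, 1959). It does not require the
process to be Markov. Assumption C lets a patient contribute to several steps. It
requires that entry and dropout be ignorable and that a fall to zero be recorded.

\begin{theorem}\label{t:sharp}
Under Assumptions A and B, there is a compatible law whose end law $H_*$
satisfies
\[
D_{H_*}(a,b)=\Lambda(a,b)\qquad\text{for all }a,b\in[0,\infty].
\]
\end{theorem}

Thus $\cB$ is the interval, in the concordance order, from $H_*$ to the
rank-invariant (comonotone) law. By Tchen (1980), $H_*$ minimizes over $\cI$ the
mean of every bounded continuous supermodular function of $(Y_0,Y_k)$.

The theorem does not follow by iterating the solution for $k=2$. Suppose, for
instance, that consecutive scores are continuous and independent. The two-step
solution makes $Y_2$ a decreasing function of $Y_0$, which forces $Y_3$ to be
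independent of $Y_0$. Yet another compatible law makes $Y_3$ a decreasing
function of $Y_0$. Nor can Assumption B be dropped. If $Y_0$ is uniform on
$(1,2)$, $Y_1=3-Y_0$ and $Y_2=3-Y_1$, then $Y_2=Y_0$ under every compatible law,
while $\Lambda(3/2,3/2)=1/2$.

We next describe the rest of $\cI$. With $(X,Y)$ and $(X',Y')$ drawn independently
from $P_j$, let
\[
d=\max_{1\le j\le k}P\{X>0,\ X'>0,\ (X-X')(Y-Y')\le0\}.
\]
For scores without atoms, $1-2d$ is the smallest Kendall correlation between
consecutive visits. We say there are \emph{no reversals} if
$P\{(X-X')(Y-Y')<0\}=0$ for every $j$. This implies Assumption B. It holds for a
staged disease in which a patient never improves and loses at most one stage per
step. Write $\|H-H'\|$ for the supremum distance between distribution functions.

\begin{theorem}\label{t:set}
There is an absolute constant $K$ such that, under Assumptions A and B,
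\[
\sup_{H\in\cB}\ \inf_{H'\in\cI}\|H-H'\|\le Kd^{1/6}.
\]
If there are no reversals, then $\cI=\cB$.
\end{theorem}

The bound involves neither $k$ nor the marginals. It therefore covers long trials
in which many small changes of rank make $\cB$ large. Some error is unavoidable.
Suppose that a continuous score preserves ranks, except that at one step an
interval of ranks of length $r$ is reshuffled independently. Then $d=r^2/2$, and
$\cI$ is a single law at distance $r/4=(d/8)^{1/2}$ from the rank-invariant
element of $\cB$.

\begin{theorem}\label{t:conf}
Under Assumptions A and C, let $\bar e=(\sum_je_j^2)^{1/2}$. With probability at
least $1-\alpha$, for all $a,b\in[0,\infty]$,
\[
\Lambda(a,b)\le\Lambda^+(a,b)\le
\exp(4\bar e/S_k)\,\{\Lambda(a,b)^{1/2}+2\bar e\}^2 .
\]
\end{theorem}

The proofs of Theorems~\ref{t:sharp} and~\ref{t:set} start from the same
operation. When two trajectories cross, we may exchange their futures. This
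preserves the chart and can approximate any law in $\cB$, but it makes consecutive
visits too concordant. Total positivity repairs the defect in two ways. For
Theorem~\ref{t:sharp}, it keeps the factors of an iterative proportional fit TP2,
and it follows that the extra concordance gives no advantage. For
Theorem~\ref{t:set}, it shows that exchanges within a small group inflate each
$P_j$ by a factor close to one. A small reserved fraction of the population then
absorbs the discrepancy at all ages at once.

\section{Numerical studies}\label{s:num}

We consider two settings in which the bounds can be calculated exactly.

First, let $Y_j$ be a positive, continuous, strictly increasing function of a
standard normal $Z_j$. Let $(Z_{j-1},Z_j)$ be normal with correlation
$\cos\theta_j$, where $0<\theta_j\le\pi/2$ and $\Theta=\sum_j\theta_j<\pi$. Then
$H_*$ has the normal copula with correlation $\cos\Theta$. This special case
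follows from a familiar rotation argument (compare Kindler and O'Donnell, 2012).
Take $Z_j=\xi\cos\phi_j+\xi'\sin\phi_j$, with $\xi,\xi'$ independent standard
normal and $\phi_j=\theta_1+\dots+\theta_j$. Join any two endpoints on the normal
scale by a fixed sinusoid of the same period. Each trajectory crosses this curve
at most once, so the crossing bound is an equality.

Table~\ref{tab} takes four steps with common correlation $\rho$ and enrolls the
patients below the median. If the end law has a normal copula with correlation
$r$, their mean gain without treatment is $100\{1/4-\arcsin(r/\sqrt2)/\pi\}$
centiles. At $\rho=0.95$, a gain of 18 centiles is compatible with no treatment
effect. The Markov model predicts 5.5, and rank invariance predicts zero.

\begin{table}[ht]
\centering
\caption{Untreated patients enrolled below the median, after four steps.}
\label{tab}
\begin{tabular}{ccccc}
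\hline
&\multicolumn{2}{c}{Correlation $r$}&\multicolumn{2}{c}{Mean gain in centiles}\\
$\rho$&Markov&$H_*$&Markov&$H_*$\\
\hline
0.99&0.961&0.844&1.2&4.6\\
0.98&0.922&0.696&2.4&8.6\\
0.95&0.815&0.296&5.5&18.3\\
\hline
\end{tabular}
\end{table}

Second, let the score have stages $2$, $1$ and $0$, with half of the patients
initially in each positive stage. At each of four steps, 10\% of the population
moves from 2 to 1 and another 10\% from 1 to 0. Patients who start in stage 2 are
above the median and only 40\% of the population reaches zero, so rank invariance
predicts that none of them does. The curve $(1,1,1,1,0)$ gives
$\Lambda(1,0)\le0.3$. This is attained if everyone who leaves stage 2 reaches zero
one step later. There are no reversals, so by Theorem~\ref{t:set} the retention of
the stage 2 patients can be any value from 40\% to 100\%. The Markov model gives
79\%.

\section{Clinical utilities for single-arm trials}\label{s:clin}

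Suppose that the trial samples from the reference population and enrolls patients
with $l<Y_0\le u$, where $0\le l<u\le\infty$ and $\kappa=F_0(u)-F_0(l)>0$. The
missing control arm is described by $R(b)=P(Y_k>b\mid l<Y_0\le u)$.

\subsection{Assessing treatment efficacy}

For $b\ge0$, define
\[
R^-(b)=\Big\{1-\frac{\Lambda(l,b)}{\kappa}\Big\}_+,\qquad
R^+(b)=\min\Big\{1,\frac{\Lambda(u,b)+F_0(u)-F_k(b)}{\kappa}\Big\}.
\]

\begin{corollary}\label{c:env}
Under Assumption A, $R^-\le R\le R^+$. If Assumption B also holds, each of the
curves $R^-$ and $R^+$ is attained by a compatible law up to a uniform error of
$2Kd^{1/6}/\kappa$. Moreover, $R^-$ is then attained exactly when $u=\infty$, and
$R^+$ when $l=0$.
\end{corollary}

The curve $R^+$ is the benchmark for a treated cohort. We estimate it
conservatively by
\[
\hat R^+(b)=\min\Big\{1,\
\frac{\Lambda^+(u,b)+S_{k-1}^+\{1-G_k^-(0,b)\}-G_1^-(u,\infty)}
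{G_1^-(l,\infty)-G_1^+(u,\infty)}\Big\},
\]
taken to be one if the denominator is not positive. Let the final scores of $n$
treated patients be independent, with common survival function $R_T$ and
empirical survival function $\hat R_T$. We reject the null hypothesis of no
benefit, $R_T\le R$, when
\begin{equation}\label{e:test}
\sup_{b\ge0}\{\hat R_T(b)-\hat R^+(b)\}>\{\log(1/\alpha)/(2n)\}^{1/2}.
\end{equation}

\begin{corollary}\label{c:test}
Under Assumptions A and C, the test \eqref{e:test} has level at most $2\alpha$. If
$R_T(b)>R^+(b)$ for some $b$, its power tends to one as $n$ and all $m_j$ tend to
infinity with $k$ fixed. Conversely, suppose that Assumption B holds, $l=0$, and
the trial and the $k$ samples are independent and of fixed sizes. If $R_T\le R^+$,
then no test valid for all processes satisfying Assumptions A and B has power
above its level.
\end{corollary}

\subsection{Enrollment with guaranteed retention}

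Call a patient retained if $Y_k>0$, and consider the usual entry rule $Y_0>l$.
Under Assumptions A and B, Corollary~\ref{c:env} shows that the smallest retention
rate compatible with the natural history is exactly
\begin{equation}\label{e:ret}
1-\frac{\Lambda(l,0)}{1-F_0(l)}.
\end{equation}
Following centile curves instead gives $\min[1,S_k/\{1-F_0(l)\}]$, which is the
largest rate that the chart permits. For each entry age, a sponsor can therefore
choose the lowest $l$ for which \eqref{e:ret} meets the retention target.
Replacing $\Lambda$ by $\Lambda^+$ and $1-F_0(l)$ by $G_1^-(l,\infty)$, where the
latter is positive, gives lower confidence bounds under Assumptions A and C. They
hold for all $l$ at once, so $l$ may be chosen from the data.

\section{Discussion}\label{s:disc}

A centile chart and the laws of consecutive visits confine long-term progression
to an explicit interval of joint laws, with rank invariance at one end. Under
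total positivity the other end is attained, and the whole interval is nearly
attained when $d$ is small. A materially narrower external control then needs
more data or another assumption.

Sharpness here refers to the information in consecutive pairs on one age grid.
Patients seen at three or more grid ages supply further constraints. Our bounds
remain valid for such data, on any subgrid that the follow-up supports, but they
need not be sharp. We do not know the best exponent in Theorem~\ref{t:set}, which
lies between $1/6$ and $1/2$. That theorem is a structural statement, and its error
term is not meant for numerical use. The constants in Theorem~\ref{t:conf} are
conservative for small registries. Finally, we have not addressed informative
dropout or differences between the trial and reference populations.

\appendix
\section*{Supplementary Materials}
\renewcommand{\thesection}{S\arabic{section}}
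\setcounter{section}{0}

\section{Preliminaries}

Under Assumption A and for $a,b\ge0$, allowing negative $\gamma_j$ in
\eqref{e:Lambda} does not change $\Lambda(a,b)$. To see this, let $i$ be the last
index with $\gamma_i<0$. Term $i+1$ of the sum equals $F_{i+1}(\gamma_{i+1})$. Now
replace $\gamma_1,\dots,\gamma_i$ by zero. The first $i+1$ terms become
probabilities of disjoint events contained in $\{Y_{i+1}\le\gamma_{i+1}\}$, so the
sum does not increase.

In Sections~\ref{S:splice}--\ref{S:two}, scores lie in $\{0,\dots,M\}$ and $P_j$ is
a matrix $p_j$. The matrices are \emph{consistent}, meaning that the second
marginal of $p_j$ is the first marginal of $p_{j+1}$. Any consistent sequence has a
compatible law, namely its Markov chain. In those sections $\Lambda$ is defined
with $\gamma_j\in\{-1,\dots,M\}$, and absorption is assumed only where stated.
Section~\ref{S:general} passes to general scores.

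\section{A lemma on permutations}

For a permutation $\sigma$ of $\{1,\dots,N\}$, put
\[
r_\sigma(a,b)=\#\{i>a:\sigma(i)\le b\},\qquad a,b\in\{0,\dots,N\}.
\]
The function $r_{\id}(a,b)=(b-a)_+$ is a unit for $\otimes$ on these functions,
because they are nonincreasing in $a$, nondecreasing in $b$, and have increments
of size at most one. The crossing argument gives
\begin{equation}\label{e:comp}
r_{\sigma'\circ\sigma}\le r_\sigma\otimes r_{\sigma'}.
\end{equation}
Part (i) below and the case $t=0$ of part (ii) are known properties of the Demazure
product and the Bruhat order (Tiskin, 2015; Pflueger, 2022). We give a proof that
allows the slack $t$.

\begin{lemma}\label{l:perm}
Let $\sigma_1,\dots,\sigma_k$ be permutations and
$r=r_{\sigma_1}\otimes\dots\otimes r_{\sigma_k}$.
\begin{enumerate}
\item[(i)] $r=r_w$ for some permutation $w$.
\item[(ii)] If a permutation $v$ satisfies $r_v\le r+t$ with $t\ge0$, there are
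permutations $\sigma_j'$ with $r_{\sigma_j'}\le r_{\sigma_j}$ such that
$v'=\sigma_k'\circ\dots\circ\sigma_1'$ satisfies $|r_{v'}-r_v|\le t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ transpose $c$ and $c+1$. Of the two permutations $v$ and $s\circ v$, let
$v^+$ be the one in which $c$ has a larger preimage than $c+1$, and let $v^-$ be
the other. The functions $r_{v^\pm}$ agree with $r_v$ when $b\ne c$, and
\begin{align*}
r_{v^+}(a,c)&=\min\{r_v(a,c-1)+1,\ r_v(a,c+1)\},\\
r_{v^-}(a,c)&=\max\{r_v(a,c-1),\ r_v(a,c+1)-1\}.
\end{align*}
The function $r_s$ equals $r_{\id}$ except that $r_s(c,c)=1$, so the first formula
gives $r_{v^+}=r_v\otimes r_s$. The second formula gives
\begin{equation}\label{e:lift}
r_v\le r_{w^+}+t\quad\Longrightarrow\quad r_{v^-}\le r_{w^-}+t\le r_w+t.
\end{equation}

Every $\sigma\ne\id$ equals $(s\circ\sigma)^+$ for an adjacent transposition $s$
such that $s\circ\sigma$ has fewer inversions. By induction, each $r_{\sigma_j}$ is
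a min-plus product of functions $r_s$. Concatenate these $k$ words to write
$r=r_{s_1}\otimes\dots\otimes r_{s_L}$. Put $w_0=\id$ and $w_i=w_{i-1}^+$, taken with
respect to $s_i$. Then $r=r_{w_L}$, which proves (i).

For (ii), put $v_L=v$ and $v_{i-1}=v_i^-$, again with respect to $s_i$. By
\eqref{e:lift}, $r_{v_i}\le r_{w_i}+t$ for all $i$. We have $v=v'\circ v_0$, where
$v'$ applies in order those $s_i$ for which $v_i\ne v_{i-1}$. Let $\sigma_j'$ be the
composition of the selected transpositions in the $j$th word. Then
$r_{\sigma_j'}\le r_{\sigma_j}$, by \eqref{e:comp} and $r_{\id}\le r_s$. Finally,
$r_{v_0}(a,a)\le t$, so the image of $\{a+1,\dots,N\}$ under $v_0$ is obtained from
that set by exchanging at most $t$ elements. Hence $|r_v-r_{v'}|\le t$.
\end{proof}

\section{Splicing trajectories}\label{S:splice}

We break ties by jittering. A score $X$ with distribution function $F$ is replaced
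by $F(X-1)+V\{F(X)-F(X-1)\}$, using a fresh uniform variable $V$ for each score.
For a bivariate law $H$ with marginals $F,F'$, let $\tilde D_H$ be the crossing
function of the jittered pair. It equals $D_H(a,b)$ at $(F(a),F'(b))$, is bilinear
on each rectangle between these grid points, and is 1-Lipschitz in each argument.

In a jittered sample of size $N$ from $H$, let $\sigma$ map the rank of the first
coordinate to the rank of the second. Then, for an absolute constant $K_1$,
\begin{equation}\label{e:emp}
E\max_{a,b}\big|r_\sigma(a,b)/N-\tilde D_H(a/N,b/N)\big|\le K_1N^{-1/2}.
\end{equation}
Indeed, $r_\sigma(a,b)/N$ is the empirical crossing function at the $a$th and $b$th
order statistics. The expected uniform error of an empirical law over quadrants
is $O(N^{-1/2})$, uniformly in the law (Kiefer, 1961). The same bound controls the
distance of the order statistics from $a/N$ and $b/N$.

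Let $Q$ be a compatible law. Draw $N$ independent trajectories from $Q$, jitter
them, and let $\sigma_j$ map ranks at age $t_{j-1}$ to ranks at age $t_j$. Let
$y_j(1)\le\dots\le y_j(N)$ be the scores at age $t_j$, and let $n_j(x)$ count those
at most $x$. Choose, by any possibly randomized rule, permutations $\sigma_j'$ with
$r_{\sigma_j'}\le r_{\sigma_j}$. Form the $N$ trajectories
\[
\big(y_0(i),\ y_1(\sigma_1'(i)),\ \dots,\
y_k(\sigma_k'\circ\dots\circ\sigma_1'(i))\big),\qquad i=1,\dots,N,
\]
and select one uniformly. We call its unconditional law a \emph{splice} of $Q$ of
order $N$.

\begin{lemma}\label{l:splice}
Let $Q$ be compatible, with end law $H_Q$.
\begin{enumerate}
\item[(i)] Every splice has marginals $F_0,\dots,F_k$, and its crossing function at
step $j$ is at most $D_j$.
\item[(ii)] There is a law $Q'$ with the properties in (i) whose end law has
crossing function $\Lambda$.
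\item[(iii)] If $H$ has marginals $F_0,F_k$ and $D_H\le D_{H_Q}$, then some splice of
order $N$ has end law within $(3K_1+1)N^{-1/2}$ of $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The scores at each age are unchanged. The number of new trajectories above $x$
at $t_{j-1}$ and at most $y$ at $t_j$ is $r_{\sigma_j'}(n_{j-1}(x),n_j(y))$. This is
at most the original number, whose mean is $ND_j(x,y)$.

(ii) Apply Lemma~\ref{l:perm} with $v=w$ and $t=0$. The end law of the resulting
splice has crossing function $E\,r(n_0(a),n_k(b))/N$. By \eqref{e:emp} and the
Lipschitz property, this converges as $N\to\infty$ to
\[
\min\Big\{\sum_j\tilde D_{P_j}(u_{j-1},u_j):
u_0=F_0(a),\ u_k=F_k(b),\ u_1,\dots,u_{k-1}\in[0,1]\Big\}.
\]
The sum is piecewise linear in each $u_j$, with breakpoints at the values of $F_j$.
Moving each $u_j$ in turn to a breakpoint shows that the minimum is
$\Lambda(a,b)$. Let $Q'$ be a subsequential limit of these splices.

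(iii) Let $\sigma=\sigma_k\circ\dots\circ\sigma_1$, the rank permutation of a
jittered sample from $H_Q$. Let $v$ be that of an independent jittered sample from
$H$, and put $t=\max(r_v-r_\sigma)\ge0$. Interpolation gives
$\tilde D_H\le\tilde D_{H_Q}$, so $Et\le2K_1N^{1/2}$ by \eqref{e:emp}. Also
$r_v\le r+t$ by \eqref{e:comp}. Lemma~\ref{l:perm} gives a splice with
\[
E\max_{a,b}\big|r_{v'}(a,b)/N-\tilde D_H(a/N,b/N)\big|\le3K_1N^{-1/2}.
\]
Evaluate at $(n_0(x),n_k(y))$ and use $E|n_j(x)/N-F_j(x)|\le N^{-1/2}/2$.
\end{proof}

\section{Proof of Theorem \ref{t:sharp} for finite scores}\label{S:one}

Assume first that the $p_j$ are consistent, TP2 and strictly positive. Put
\[
c(x,y)=\sum_{a,b=0}^M1\{x>a,\ y\le b\}=x(M+1-y),\qquad
W(x,y)=e^{\beta c(x,y)},\quad\beta>0.
\]
All $2\times2$ minors of $W$ are nonpositive. Start from the law $Q^{(0)}$ on
$\{0,\dots,M\}^{k+1}$ proportional to $W(y_0,y_k)$, and rescale it cyclically to
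match $p_1,\dots,p_k$. On a finite space, this iterative proportional fitting
converges to a law with all the required marginals whenever such a law exists and
the starting law is positive (Csisz\'ar, 1975, Theorem 3.2). Thus the iterates
$Q^{(n)}$ converge to a compatible law $Q_\beta$.

We claim that every iterate has the form
\begin{equation}\label{e:gibbs}
Q^{(n)}(y_0,\dots,y_k)=W(y_0,y_k)\prod_{j=1}^kq_j(y_{j-1},y_j)
\end{equation}
with positive TP2 matrices $q_j$ that depend on $n$. Initially the $q_j$ are
constant. Matching $p_j$ replaces $q_j(x,y)$ by $p_j(x,y)/T(y,x)$, where $T$ is the
matrix product
\[
T=q_{j+1}\cdots q_k\,W^{\top}q_1\cdots q_{j-1}.
\]
The $2\times2$ minors of $W^\top$ are nonpositive and those of the other factors
are nonnegative. By the Cauchy--Binet formula, those of $T$ are nonpositive. The
entries of $T$ are positive, so its entrywise reciprocal is TP2. Transposes and
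entrywise products of positive TP2 matrices are TP2, which proves the claim.

Since $\log q_j$ is supermodular, summation by parts gives
\[
\log q_j(x,y)=f(x)+g(y)-\sum_{a,b}\omega_{ab}1\{x>a,\ y\le b\}
\]
for some functions $f,g$ and weights $\omega_{ab}\ge0$. The law $Q'$ of
Lemma~\ref{l:splice}(ii) therefore satisfies
$E_{Q'}\log q_j\ge E_{Q_\beta}\log q_j$. Using \eqref{e:gibbs} twice,
\[
0\ge E_{Q'}\log Q^{(n)}\ge\beta E_{Q'}c+\sum_jE_{Q_\beta}\log q_j
=\beta(E_{Q'}c-E_{Q_\beta}c)+E_{Q_\beta}\log Q^{(n)}.
\]
As $n\to\infty$, the last term tends to minus the entropy of $Q_\beta$. Hence
\[
E_{Q_\beta}c\ \ge\ \sum_{a,b=0}^M\Lambda(a,b)-\frac{(k+1)\log(M+1)}{\beta}.
\]
A subsequential limit as $\beta\to\infty$ is compatible, and its end law $H_*$
satisfies $\sum_{a,b}D_{H_*}(a,b)\ge\sum_{a,b}\Lambda(a,b)$. Since
$D_{H_*}\le\Lambda$ termwise, equality holds in every term.

If the $p_j$ have zeros, let $\Gamma$ be the stochastic matrix with
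$\Gamma(x,x')\propto\eta^{(x-x')^2}$, where $0<\eta<1$. It is positive and TP2. The
matrices $\Gamma^\top p_j\Gamma$ are positive, consistent and TP2, and they tend to
$p_j$ as $\eta\to0$. The function $\Lambda$ is continuous in the matrices, so a
subsequential limit of the laws just constructed has the required properties.
\qed

\section{Proof of Theorem \ref{t:set} for finite scores}\label{S:two}

Fix a step $j$ and a cell $(x,y)$, and write $p=p_j(x,y)$. For $(X,Y)\sim P_j$,
define
\begin{align*}
a_1&=P(X=x,Y>y),&b_1&=P(X<x,Y=y),&c_1&=P(X<x,Y>y),\\
a_2&=P(X=x,Y<y),&b_2&=P(X>x,Y=y),&c_2&=P(X>x,Y<y).
\end{align*}

\begin{lemma}\label{l:eps}
Under Assumptions A and B, at every step and cell,
\begin{equation}\label{e:eps}
a_1b_2+a_2b_1\le\varepsilon p
\end{equation}
with $\varepsilon=2d^{1/2}$. If there are no reversals, this holds with
$\varepsilon=0$.
\end{lemma}

\begin{proof}
Both products are probabilities of strict reversals, which gives the last claim.
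If $p=0$, both vanish by TP2. Otherwise put $\nu(x',y')=p_j(x',y)p_j(x,y')/p$. By
TP2, $\nu\le p_j$ on each of the quadrants $\{x'>x,y'>y\}$ and $\{x'<x,y'<y\}$. On
them $\nu$ is a product measure, with masses $z_1=a_1b_2/p$ and $z_2=a_2b_1/p$.
Neither part charges $x'=0$; for the second this is because $p_j(0,y)=0$ when
$y>0$. Two independent draws from a product law are strictly concordant with
probability at most $1/2$. Therefore $d\ge(z_1^2+z_2^2)/2\ge(z_1+z_2)^2/4$.
\end{proof}

\begin{lemma}\label{l:dom}
Suppose that the $p_j$ are TP2 and satisfy \eqref{e:eps}. Then the pair matrices
$p_j'$ of any splice of order $N$ of a compatible law satisfy
$p_j'\le(1+N\varepsilon)^2p_j$ entrywise.
\end{lemma}

\begin{proof}
Let $A_i,B_i,C_i$ count the original pairs in the six disjoint regions that define
$a_i,b_i,c_i$. Put $A=A_1+A_2$, $B=B_1+B_2$, $a=a_1+a_2$ and $b=b_1+b_2$. Let
$\Delta$ be the change in the count of the cell $(x,y)$ caused by splicing.

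Row and column totals are preserved, so $\Delta\le\min(A,B)$. The count in
$\{X\le x,Y\ge y\}$ differs from that in $\{X>x,Y\le y-1\}$ by a function of these
totals, so it does not increase. Hence $\Delta\le A_1+B_1+C_1$. The count in
$\{X\ge x,Y\le y\}$ does not increase either, so $\Delta\le A_2+B_2+C_2$.

Suppose that $a_1b_1\le a_2b_2$; the other case follows by reversing both orders.
If $\Delta\ge1$, then $A,B\ge1$. In all cases, therefore,
$\Delta\le A_1B+AB_1+ABC_1$. Each product involves counts of disjoint regions, so
\begin{equation}\label{e:delta}
E\Delta\le N^2(a_1b+ab_1)+N^3abc_1 .
\end{equation}
Now $a_1b_1\le(a_1b_2\,a_2b_1)^{1/2}\le(a_1b_2+a_2b_1)/2$, and so
\[
a_1b+ab_1=2a_1b_1+a_1b_2+a_2b_1\le2\varepsilon p .
\]
If $p>0$, TP2 gives $c_1p\le a_1b_1$, whence
\[
abc_1\le(a_1b)(ab_1)/p\le\varepsilon^2p .
\]
If $p=0$ and $ab>0$, then $a_1=0$ and $a_2>0$. TP2 gives
$c_1a_2\le P(X<x,Y<y)\,a_1=0$, so $c_1=0$. Thus $abc_1\le\varepsilon^2p$ in every
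case. By \eqref{e:delta},
$p_j'(x,y)=p+E\Delta/N\le(1+2N\varepsilon+N^2\varepsilon^2)p$.
\end{proof}

Now take $H\in\cB$, and let $Q$ be the law from Section~\ref{S:one}, so that
$D_H\le\Lambda=D_{H_Q}$. Let $Q_N$ be the splice given by
Lemma~\ref{l:splice}(iii), with pair matrices $p_j'$.

If $\varepsilon=0$, Lemma~\ref{l:dom} gives $p_j'\le p_j$, and so $p_j'=p_j$. Each
$Q_N$ is then compatible, and a subsequential limit has end law $H$.

If $\varepsilon>0$, put $\lambda=(1+N\varepsilon)^{-2}$ and
\[
p_j''=\frac{p_j-\lambda p_j'}{1-\lambda}.
\]
These matrices are nonnegative by Lemma~\ref{l:dom}, and they have marginals
$F_{j-1},F_j$ by Lemma~\ref{l:splice}(i). Let $Q''$ be their Markov chain. The
mixture $\lambda Q_N+(1-\lambda)Q''$ is compatible. Since
$1-\lambda\le2N\varepsilon$, its end law is within
\[
(3K_1+1)N^{-1/2}+2N\varepsilon
\]
of $H$. With $N=\lceil\varepsilon^{-2/3}\rceil$ and $\varepsilon=2d^{1/2}\le2$, this
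is at most $Kd^{1/6}$ for an absolute constant $K$. \qed

\section{Extension to general scores}\label{S:general}

For an integer $L\ge1$, group the scores into $\{0\}$, the intervals
$(i2^{-L},(i+1)2^{-L}]$ contained in $(0,L]$, and $(L,\infty)$. Grouping preserves
Assumptions A and B and the absence of reversals. The grouped bound $\Lambda_L$
uses fewer curves, so $\Lambda_L\ge\Lambda$ at the grid points. The grouped
parameter $d_L$ tends to $d$ by dominated convergence: a strictly concordant pair
remains so for large $L$, and grouping never creates one.

Given any law compatible with the grouped matrices, draw each score independently
from $F_j$ conditioned on its group. The resulting law $Q_L$ has marginals
$F_0,\dots,F_k$, and its consecutive distribution functions agree with those of the
$P_j$ at the grid points. By Sklar's theorem and the compactness of the set of
copulas, the distribution functions of the $Q_L$ converge uniformly along a
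subsequence. The pairs of the limit agree with the $P_j$ at all dyadic points, so
the limit is compatible.

For Theorem~\ref{t:sharp}, use the laws of Section~\ref{S:one}. The limiting end
law has $D_{H_*}\ge\Lambda$ at dyadic points, and equality holds there by
\eqref{e:B}. Between $(a,b)$ and $(a',b')$, each side changes by at most
$|F_0(a)-F_0(a')|+|F_k(b)-F_k(b')|$. Equality therefore holds everywhere.

For Theorem~\ref{t:set}, the grouped version of $H\in\cB$ has crossing function at
most $\Lambda_L$, so Section~\ref{S:two} applies to it. The limiting end law is
within $Kd^{1/6}$ of $H$ at dyadic points, and hence everywhere by right
continuity. If there are no reversals, it equals $H$. \qed

\section{Proofs of Theorem \ref{t:conf} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{t:conf}]
We use the relative Vapnik--Chervonenkis inequalities (Boucheron, Bousquet and
Lugosi, 2005, Theorem 5.1). Let a class of sets pick out at most $s$ subsets of any
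$2m$ points, and let $\hat P$ be the empirical law of $m$ independent draws from
$P$. Then each of $\sup(P-\hat P)/P^{1/2}$ and $\sup(\hat P-P)/\hat P^{1/2}$ exceeds
$2[\{\log s+\log(4/\delta)\}/m]^{1/2}$ with probability at most $\delta$.

For quadrants, $s\le(2m+1)^2$. Taking $\delta=\alpha/(2k)$ gives an event $\Omega$ of
probability at least $1-\alpha$ on which $|\hat G_j^{1/2}-G_j^{1/2}|\le e_j$ for all
$j$ and all arguments. On $\Omega$,
\[
(G_j^{1/2}-2e_j)_+^2\le G_j^-\le G_j\le G_j^+\le(G_j^{1/2}+2e_j)^2 .
\]
In particular $S_j^+\ge S_j$ and $\Lambda^+\ge\Lambda$. With $h_i=G_i(0,0)$, we also
have $G_i^-(0,0)\ge h_i-4e_ih_i^{1/2}$, so
\[
\log\frac{S_j^+}{S_j}\le4\sum_i\frac{e_ih_i^{1/2}}{1-h_i}
\le4\bar e\Big\{\sum_i\frac{h_i}{(1-h_i)^2}\Big\}^{1/2}\le\frac{4\bar e}{S_k}.
\]
The last step uses $1-h_i\ge S_k$ and
$\sum_ih_i/(1-h_i)\le\prod_i(1-h_i)^{-1}=1/S_k$. Along any curve, Minkowski's
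inequality gives
\[
\sum_jS_{j-1}(G_j^{1/2}+2e_j)^2\le\Big\{\Big(\sum_jD_j\Big)^{1/2}+2\bar e\Big\}^2 .
\]
Taking the infimum over curves completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:env}]
We have $\kappa\{1-R(b)\}\le P(Y_0>l,Y_k\le b)$, with equality if $u=\infty$. We also
have
\[
\kappa R(b)\le P(Y_0\le u,Y_k>b)=P(Y_0>u,Y_k\le b)+F_0(u)-F_k(b),
\]
with equality if $l=0$. The bounds follow from \eqref{e:B}, and the exact cases
from Theorem~\ref{t:sharp}.

In general, start from $H_*$ and replace its restriction to $\{Y_0\le u\}$ by the
comonotone measure with the same marginals. This can only raise the distribution
function, so the new law is in $\cB$. The enrolled patients now have the highest
final scores in that subpopulation, so the new law has $R=R^+$.
Section~\ref{S:general} gives an element of $\cI$ within $Kd^{1/6}$ of it. As the
marginals agree, this changes $\kappa R$ by at most $2Kd^{1/6}$. For $R^-$, make the
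same replacement on $\{Y_0>l\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:test}]
Note that $\kappa=G_1(l,\infty)-G_1(u,\infty)$ and
\[
F_0(u)-F_k(b)=S_{k-1}\{1-G_k(0,b)\}-G_1(u,\infty).
\]
Hence $\hat R^+\ge R^+\ge R$ on $\Omega$. Under the null hypothesis, rejection on
$\Omega$ requires $\sup(\hat R_T-R_T)>\{\log(1/\alpha)/(2n)\}^{1/2}$. This has
probability at most $\alpha$ by the one-sided inequality of Massart (1990), so the
level is at most $2\alpha$.

As the sample sizes grow, $e_j\to0$ and $\hat G_j\to G_j$ uniformly in probability.
Thus $\hat R^+(b)\to R^+(b)$, which gives the claim about power.

For the converse, replace the untreated process by the law of
Theorem~\ref{t:sharp} and leave the treated patients unchanged. The distribution of
the data is the same. Now $R=R^+\ge R_T$, so the null hypothesis holds, and any
valid test rejects with probability at most its level.
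\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace*{-1.5em}Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of
classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.} 9,
323--375.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and
minimization problems. \emph{Ann. Probab.} 3, 146--158.

Dall'Aglio, G. (1959). Sulla compatibilit\`a delle funzioni di ripartizione doppia.
\emph{Rend. Mat.} 18, 385--413.

Dawson, M. and M\"uller, H.-G. (2018). Dynamic modeling of conditional quantile
trajectories, with application to longitudinal snippet data. \emph{J. Amer.
Statist. Assoc.} 113, 1612--1624.

Defant, C. (2025). Permutons from Demazure products. arXiv:2505.15630.

Durante, F., Klement, E. P. and Quesada-Molina, J. J. (2008). Bounds for trivariate
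copulas with given bivariate marginals. \emph{J. Inequal. Appl.}, Article 161537.

Embrechts, P. and Puccetti, G. (2010). Bounds for the sum of dependent risks having
overlapping marginals. \emph{J. Multivariate Anal.} 101, 177--190.

Ford, L. R. and Fulkerson, D. R. (1956). Maximal flow through a network.
\emph{Canad. J. Math.} 8, 399--404.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J.
Math.} 9, 1141--1164.

Kiefer, J. (1961). On large deviations of the empiric d.f. of vector chance
variables and a law of the iterated logarithm. \emph{Pacific J. Math.} 11, 649--660.

Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails.
\emph{Proc. 27th IEEE Conference on Computational Complexity}, 137--147.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} 18, 1269--1283.

Pflueger, N. (2022). An extended Demazure product on integer permutations via
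min-plus matrix multiplication. arXiv:2206.14227.

R\"uschendorf, L. (1991). Bounds for distributions with multivariate marginals. In
\emph{Stochastic Orders and Decision under Risk}, IMS Lecture Notes Monogr. Ser. 19,
285--310.

Tchen, A. H. (1980). Inequalities for distributions with given marginals.
\emph{Ann. Probab.} 8, 814--827.

Tiskin, A. (2015). Fast distance multiplication of unit-Monge matrices.
\emph{Algorithmica} 71, 859--888.

Wang, T., Zhang, W. and Wei, Y. (2024). ZIKQ: An innovative centile chart method for
utilizing natural history data in rare disease clinical development.
arXiv:2405.17684.

Wei, Y. and He, X. (2006). Conditional growth charts. \emph{Ann. Statist.} 34,
2069--2097.

Zhou, Y. and M\"uller, H.-G. (2023). Dynamic modeling of sparse longitudinal data and
functional snippets with stochastic differential equations. arXiv:2306.10221.
\par\endgroup

\end{document}
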